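# Expected Concentrability Accelerates Approximate Dynamic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Value and policy iteration need a number of iterations proportional to the horizon $H=1/(1-\gamma)$ in the worst case, even when the data cover an optimal policy. We show that such coverage nevertheless permits acceleration. Suppose that rewards lie in $[0,1]$, that the data distribution is the occupancy measure of a known behavior policy, and that the Radon-Nikodym derivative of an optimal occupancy measure with respect to it has $L_2$ norm at most $C$. We give a scheme that solves two least-squares problems per iteration and reaches performance loss $\epsilon H$ in $O(C\sqrt H/\epsilon)$ iterations, and we bound the propagation of its regression errors. No mixing or reversibility is assumed. At a fixed small accuracy and for $70\le C\le\sqrt H$, this iteration count is optimal up to a factor $\log H$ among local schemes that tolerate polynomially small errors. In the same regime, planning with a forward and backward simulator and no function approximation has query complexity $\exp(\tilde\Theta(C\sqrt H))$.

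## 1 Introduction

Approximate Value Iteration (AVI) and Approximate Policy Iteration (API) reduce a large Markov Decision Process (MDP) to a sequence of regression problems. Their cost depends on how accurately each problem must be solved and on how many must be solved one after another. Error propagation bounds address both questions.

Farahmand, Munos and Szepesvári [1], building on [2, 3], showed that distribution mismatch enters these bounds through the second moment of a Radon-Nikodym derivative. The following is their Theorem 3(a) with $p=1$ and $r=1/2$.

**Proposition 1 (Error Propagation for API [1]).** *Suppose that the expected concentrability coefficients $c_{\mathrm{PI}_1,\rho,\nu}$ of [1] are at most $c$. Let $\varepsilon_k$ be the Bellman residuals of API, with iterates bounded by $R_{\max}/(1-\gamma)$. Then*

$$\|Q^*-Q^{\pi_K}\|_{1,\rho}\le\frac{2\gamma}{(1-\gamma)^2}\left[c\Big(\sum_{k<K}\tfrac{(1-\gamma)\gamma^{K-k-1}}{1-\gamma^{K+1}}\|\varepsilon_k\|_{2,\nu}^2\Big)^{1/2}+\gamma^{K-1}R_{\max}\right].$$

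Here concentrability controls the amplification of errors, while the discount factor controls the speed: about $H=1/(1-\gamma)$ iterations are required. Later work has clarified the amplification considerably [4, 5, 6]. Our subject is the speed.

The analogy with convex optimization suggests a target of $\sqrt H$ iterations. Goyal and Grand-Clément [7] reach it for the evaluation of a reversible chain, and Akian et al. [8] accelerate under spectral conditions. For general MDPs there are lower bounds against accelerating first-order methods [7, 9] and policy mirror descent, which includes policy iteration [10]. Interior point methods avoid a polynomial dependence on $H$, but their iteration bounds grow with the number of states [11].

We show that the expected concentrability coefficient also governs the speed, provided that the data come from a known behavior policy. Let $C$ bound this coefficient for one optimal policy. There are three contributions.

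1. We give a scheme that needs $O(C\sqrt H/\epsilon)$ iterations for loss $\epsilon H$, together with its error propagation bound (Theorem 3). To our knowledge, no earlier method has a square-root iteration bound for control under coverage alone. Value and policy iteration can need $\Omega(H)$ iterations under the same assumption (Section 5.1).
2. With a simulator that can also run the behavior process backward, planning to fixed accuracy takes $\exp(\tilde O(C\sqrt H))$ queries, whatever the number of states. For $70\le C\le\sqrt H$, it requires $\exp(\Omega(C\sqrt H))$ queries even if all policies are covered (Theorem 5).
3. In that range, local schemes that tolerate polynomially small errors need $\Omega(C\sqrt H/\log H)$ iterations (Corollary 6).

Section 5 discusses these results and the origins of the techniques.

## 2 Background

We consider an MDP with a countable state space $\mathcal X$, a finite action set $\mathcal A$, transition kernel $P$, expected reward $r\in[0,1]$, and discount factor $\gamma\in(0,1)$. Policies are stationary and may be randomized. The value functions $V^\pi$ and $V^*$ take values in $[0,H]$. For an evaluation distribution $\rho$, the normalized performance loss is

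$$\mathcal L(\pi)=(1-\gamma)\|V^*-V^\pi\|_{1,\rho}\in[0,1].$$

The occupancy measure of $\pi$ from an initial distribution $\xi$ is $d^\pi_\xi(x,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(X_t=x,A_t=a)$. For a function $U$ of the state, let

$$(BU)(x,a)=U(x)-\gamma\sum_yP(y|x,a)U(y).$$

Whenever $U$ is integrable under $d^\pi_\xi$, telescoping gives the flow identity

$$d_\xi^\pi(BU)=(1-\gamma)\,\xi U.\tag{1}$$

**Throughout, the data distribution is $\nu=d^\mu_{\rho_0}$ for a known behavior policy $\mu$ and some initial distribution $\rho_0$.** This includes every stationary distribution of $\mu$. We also write $\nu$ for its state marginal, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(\nu)$.

Draw $(X,A)\sim\nu$. With probability $\gamma$ let $X^+\sim P(\cdot|X,A)$. Otherwise let $X^+$ be a terminal symbol at which all functions vanish. Define the *temporal-difference norm*

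$$\|U\|_D^2=\mathbb E\big[(U(X)-U(X^+))^2\big],$$

with inner product $\langle\cdot,\cdot\rangle_D$. The law of $X^+$ on $\mathcal X$ is dominated by $\nu$, and $BU$ is the conditional mean of $U(X)-U(X^+)$ given $(X,A)$. Hence

$$\|BU\|\le\|U\|_D,\qquad H^{-1/2}\|U\|\le\|U\|_D\le2\|U\|.\tag{2}$$

Since $(u-v)^2=2u(u-v)-(u^2-v^2)$, for bounded $U$ and $w\in L_2(\nu)$ we have

$$\mathbb E\big[w(X,A)(U(X)-U(X^+))^2\big]=2\langle w,U\cdot BU\rangle-\langle w,B(U^2)\rangle.\tag{3}$$

## 3 Approximate Flow Iteration

We use the occupancy form [5] of the coefficient introduced in [1].

**Definition 2 (Expected Concentrability).** *For a policy $\pi$, let $w^\pi=\mathrm d d_\rho^\pi/\mathrm d\nu$ and $\chi(\pi)=\|w^\pi\|$. Set $\chi(\pi)=\infty$ if the derivative does not exist.*

We assume that some policy has a finite coefficient. The algorithm has two parameters, $C\ge1$ and $\beta\in(0,1/2]$. Put $\bar\rho=(1-\beta)\rho+\beta\rho_0$. For $w\in L_2(\nu)$, define the least-squares solution

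$$S(w)=\arg\min_{U\in L_2(\nu)}\ \mathbb E\big[(U(X)-U(X^+)-w(X,A))^2\big]+2(1-\gamma)\bar\rho U.$$

This objective can be estimated from single transitions and initial states, without double sampling. The functional $U\mapsto\bar\rho U$ is bounded by (1) and our assumption. By (2), the minimizer therefore exists and is characterized by

$$\langle S(w),U\rangle_D=\delta_w(U)\triangleq\langle w,BU\rangle-(1-\gamma)\bar\rho U\qquad\text{for all }U.\tag{4}$$

Thus $\|S(w)\|_D$ measures how badly $w\nu$ violates the flow identity.

Set

$$\sigma=\frac{C}{2\sqrt H},\qquad\alpha=\frac{\beta}{18C\sqrt H},\qquad\omega_k=\frac{\alpha(1-\alpha)^{K-k-1}}{1-(1-\alpha)^K}\quad(0\le k<K).$$

*Approximate Flow Iteration* (AFI) starts from $w_0=1$ and $V_0=0$ and repeats

$$\begin{aligned}
\tilde w_k&=(1-2\alpha)w_k+2\alpha,\qquad\tilde V_k=(1-2\alpha)V_k,\\
V_{k+1}&=\tilde V_k+\tfrac1{2\sigma}\big(S(\tilde w_k)+\zeta_k\big),\\
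w_{k+1}&=\max\Big\{\beta,\ \tilde w_k+\tfrac\sigma2\big(r-B(2V_{k+1}-\tilde V_k)+\varepsilon_k\big)\Big\}.
\end{aligned}$$

Here $\zeta_k$ is the error made in computing $S$. The function $\varepsilon_k$ is the error of an ordinary Bellman backup, that is, of regressing reward plus discounted next value on $(X,A)$. Both are arbitrary elements of $L_2(\nu)$.

For $w\ge\beta$, let $\pi_w(a|x)\propto w(x,a)\mu(a|x)$, defined arbitrarily where $\nu(x)=0$. The output of AFI is $\pi_K=\pi_{\bar w}$, where $\bar w=\sum_{k<K}\omega_kw_{k+1}$.

**Theorem 3 (Error Propagation for AFI).** *Let $\nu=d^\mu_{\rho_0}$ and $K\ge18C\sqrt H/\beta$. For every error sequence and every policy $\pi$,*

$$\mathcal L(\pi_K)\le2\mathcal L(\pi)+2\beta\Big(3+\frac{\chi(\pi)^2}{C^2}\Big)+\frac{18}{\beta}\,\mathcal E,$$

*where*

$$\mathcal E=\sum_{k<K}\omega_k\big(C^2\|\varepsilon_k\|^2+4H\|\zeta_k\|_D^2\big).$$

*In particular, if some optimal policy has $\chi(\pi^*)\le C$ and $\mathcal E\le\beta^2/9$, then $\mathcal L(\pi_K)\le10\beta$.*

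The square root comes from the next lemma, which shows that a flow violation of order $H^{-1/2}$ is harmless. Write $\bar J(\pi)=(1-\gamma)\bar\rho V^\pi$ and $\bar J^*=(1-\gamma)\bar\rho V^*$.

**Lemma 4.** *Let $w\in L_2(\nu)$ satisfy $w\ge\beta$, and let $\eta=\|S(w)\|_D$. Then*

$$\bar J^*-\bar J(\pi_w)\le2\big(\bar J^*-\langle w,r\rangle\big)+\beta+\frac{4H\eta^2}{\beta}.$$

*Proof.* By (4), $|\delta_w(U)|\le\eta\|U\|_D$ for every $U$. Let $g=BV^*-r\ge0$ and $G=\langle w,g\rangle$.

We first bound $G$. Since $BV^*\ge0$, identity (3) with weight $1$ and identity (1) for $\nu$ give

$$\|V^*\|_D^2\le2H\langle1,BV^*\rangle-(1-\gamma)\rho_0\big((V^*)^2\big)\le2H.$$

Consequently,

$$G=\bar J^*-\langle w,r\rangle+\delta_w(V^*)\le\bar J^*-\langle w,r\rangle+\frac\beta2+\frac{H\eta^2}\beta.\tag{5}$$

Next let $W=V^*-V^{\pi_w}\in[0,H]$. At each state, $BV^{\pi_w}-r$ has mean zero under $\pi_w$. Therefore $\langle w,f\cdot BW\rangle=\langle w,fg\rangle$ for every bounded function $f$ of the state. Taking $f=1$ yields

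$$\bar J^*-\bar J(\pi_w)=G-\delta_w(W)\le G+\eta\|W\|_D\triangleq y.$$

Now take $f=W$, and use $w\ge\beta$, identity (3), and $\|W^2\|_D\le2H\|W\|_D$:

$$\beta\|W\|_D^2\le2\langle w,Wg\rangle-(1-\gamma)\bar\rho(W^2)-\delta_w(W^2)\le2HG+2H\eta\|W\|_D=2Hy.$$

It follows that

$$y\le G+\sqrt{2H\eta^2y/\beta}\le G+\frac y2+\frac{H\eta^2}\beta.$$

So $y\le2G+2H\eta^2/\beta$, and (5) completes the proof. $\square$

*Proof of Theorem 3.* We may assume $\chi(\pi)<\infty$. Put $w^\circ=(1-\beta)w^\pi+\beta$. Then $w^\circ\ge\beta$ and $\|w^\circ-1\|\le\chi(\pi)$. By (1), for all $w$ and $U$,

$$\delta_w(U)=\langle w-w^\circ,BU\rangle.\tag{6}$$

On pairs $z=(w,U)$, consider the symmetric bilinear form

$$\langle z,z'\rangle_M=2\langle w,w'\rangle+2\langle U,U'\rangle_D+\langle w,BU'\rangle+\langle w',BU\rangle.$$

By (2), $\|z\|_M^2$ lies between one and three times $\|w\|^2+\|U\|_D^2$.

Write $U_k=\sigma V_k$, $\tilde U_k=\sigma\tilde V_k$, $z_k=(w_k,U_k)$ and $\tilde z_k=(\tilde w_k,\tilde U_k)$. Fix any $U\in L_2(\nu)$, let $z=(w^\circ,U)$, and define

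$$D_k=\|z_k-z\|_M,\qquad\tilde D_k=\|\tilde z_k-z\|_M,\qquad e_k=\big(\sigma^2\|\varepsilon_k\|^2+\|\zeta_k\|_D^2\big)^{1/2}.$$

*One iteration.* Let $(\Delta w,\Delta U)=z_{k+1}-\tilde z_k$ and $(p,q)=z_{k+1}-z$. The update of $w$ is a projection onto a convex set that contains $w^\circ$, so

$$\langle2\Delta w+B\Delta U,p\rangle+\langle BU_{k+1}-\sigma r,p\rangle\le\sigma\langle\varepsilon_k,p\rangle.$$

The update of $V$, together with (4) and (6), gives

$$2\langle\Delta U,q\rangle_D+\langle\Delta w,Bq\rangle-\langle p,Bq\rangle=\langle\zeta_k,q\rangle_D.$$

Adding the two displays, we get

$$\langle z_{k+1}-\tilde z_k,z_{k+1}-z\rangle_M+\langle p,BU-\sigma r\rangle\le e_kD_{k+1}.$$

By the Cauchy-Schwarz inequality, the first term is at least $D_{k+1}^2-\tilde D_kD_{k+1}$. Hence

$$\langle w_{k+1}-w^\circ,BU-\sigma r\rangle\le D_{k+1}\big(\tilde D_k-D_{k+1}+e_k\big).\tag{7}$$

When $U=0$, the left side is at least $-\sigma D_{k+1}$. For later use we record that in this case

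$$D_{k+1}\le\tilde D_k+\sigma+e_k.\tag{8}$$

*Summing over iterations.* By convexity,

$$\tilde D_k^2\le(1-2\alpha)D_k^2+2\alpha D_0^2\le(1-\alpha)^2D_k^2+2\alpha D_0^2.$$

Also $2D_{k+1}\tilde D_k\le D_{k+1}^2+\tilde D_k^2$ and $2D_{k+1}e_k\le\alpha D_{k+1}^2+e_k^2/\alpha$. Thus (7) implies

$$2\langle w_{k+1}-w^\circ,BU-\sigma r\rangle\le(1-\alpha)\big[(1-\alpha)D_k^2-D_{k+1}^2\big]+2\alpha D_0^2+\frac{e_k^2}\alpha.$$

Multiply by $\omega_k$ and sum. The bracketed terms telescope. Since $K\ge1/\alpha$, we have $(1-\alpha)^K\le1/2$, so they contribute at most $\alpha D_0^2$. Moreover, $D_0^2\le3(\chi(\pi)^2+\|U\|_D^2)$ and $\sum_k\omega_ke_k^2=\mathcal E/(4H)$. Using (6), we obtain

$$2\sigma\langle w^\circ-\bar w,r\rangle+2\delta_{\bar w}(U)\le9\alpha\big(\chi(\pi)^2+\|U\|_D^2\big)+\frac{\mathcal E}{4H\alpha}.$$

This holds for every $U$. Choose $U=S(\bar w)/(9\alpha)$, write $\eta=\|S(\bar w)\|_D$, and divide by $\sigma$. Because $9\alpha\sigma=\beta/(4H)$ and $9\alpha/\sigma=\beta/C^2$, the result is

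$$2\langle w^\circ-\bar w,r\rangle+\frac{4H\eta^2}\beta\le\beta\frac{\chi(\pi)^2}{C^2}+\frac{9\mathcal E}\beta.\tag{9}$$

*The output policy.* We have $\bar J^*-\langle w^\circ,r\rangle\le(1-\beta)\mathcal L(\pi)+\beta$. Lemma 4 and (9) therefore give

$$(1-\beta)\mathcal L(\pi_K)\le\bar J^*-\bar J(\pi_K)\le2(1-\beta)\mathcal L(\pi)+3\beta+\beta\frac{\chi(\pi)^2}{C^2}+\frac{9\mathcal E}\beta.$$

Divide by $1-\beta\ge1/2$. $\square$

## 4 Planning and the Number of Iterations

An iterative scheme can be executed by nested simulation, at a cost exponential in its number of iterations. We use this observation to obtain a planner from AFI and to bound the number of iterations of other schemes from below. In this section $\rho_0=\rho$.

A *forward query* at $(x,a)$ returns $r(x,a)$ and a draw from $P(\cdot|x,a)$. A *backward query* at $x$ returns $(x^-,a^-)$ with probability $\gamma\nu(x^-,a^-)P(x|x^-,a^-)/\nu(x)$. With the remaining probability it returns the symbol "start".

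A *planner* controls a real trajectory that starts from $\rho$. Before each decision it may make queries at states it has already seen. It knows $\mu$ and may remember everything. It has no function class, and states are identifiers that it can only compare for equality. Its loss is $(1-\gamma)\big(\rho V^*-\mathbb E\sum_t\gamma^tr(X_t,A_t)\big)$.

**Theorem 5 (Planning under Expected Concentrability).** *Let $\nu=d^\mu_\rho$, and allow forward and backward queries.*

*(a) For $C\ge1$ and $\epsilon\in(0,1)$, there is a planner that makes at most $|\mathcal A|\,(2CH/\epsilon)^{O(C\sqrt H/\epsilon)}$ queries per decision and has loss at most $\epsilon$ whenever some optimal policy has $\chi(\pi^*)\le C$.*

*(b) Let $70\le C\le\sqrt H$. There is an MDP with two actions, uniform $\mu$, and $\chi(\pi)\le C$ for every $\pi$, in which every planner making at most $2^{C\sqrt H/1000}$ queries per decision has loss greater than $1/10$.*

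*Proof.* Part (a): We estimate $S(w)$ by a random walk. Let $y=w-1$. At a state $x$, the walk makes one of two moves with equal probability.

- It draws $a\sim\mu(\cdot|x)$ and collects $y(x,a)$. It then terminates with probability $1-\gamma$, and otherwise follows a forward query.
- It makes a backward query. If the answer is $(x^-,a^-)$, it collects $-y(x^-,a^-)$ and moves to $x^-$. If the answer is "start", it stays at $x$.

The kernel of this walk is symmetric with respect to $\nu$ and has row sums $1-1/(2H)$. It is therefore a strict contraction on $L_2(\nu)$. Since $\rho_0=\rho$, we have $\delta_w(U)=\langle y,BU\rangle$. Taking $U$ in (4) to be the indicator of $x$ gives the one-step equation for the expected total payoff from $x$. That payoff is thus $S(w)(x)$.

If the walk starts from $\nu$, its payoff at step $t$ has second moment at most $(1-1/(2H))^t\|y\|^2$. The square roots of these bounds sum to at most $4H\|y\|$. From each state, average $n$ independent walks truncated after $T=\lceil2H\log n\rceil$ steps. In $L_2(\nu)$, the bias and the root mean square fluctuation are each at most $4H\|y\|/\sqrt n$. By (2), the root mean square error in $\|\cdot\|_D$ is at most $16H\|y\|/\sqrt n$.

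Run AFI with these estimates, with $\beta=\epsilon/10$ and $K=\lceil1/\alpha\rceil$. Estimate each backup from $n$ independent draws of $X^+$ per state-action pair. Given $U_{k+1}$ and the past, the root mean square of $\sigma\|\varepsilon_k\|$ is at most $\|2U_{k+1}-\tilde U_k\|_D/\sqrt n$.

Define $D_k$ with $\pi=\mu$ and $U=0$, so that $D_0=0$ and $\tilde D_k\le D_k$. Then $\|\tilde w_k-1\|\le D_k$, and

$$\|2U_{k+1}-\tilde U_k\|_D=\|\tilde U_k+S(\tilde w_k)+\zeta_k\|_D\le2D_k+\|\zeta_k\|_D.$$

With $R_k=(\mathbb ED_k^2)^{1/2}$, these estimates and (8) give

$$(\mathbb Ee_k^2)^{1/2}\le\frac{34HR_k}{\sqrt n},\qquad R_{k+1}\le\Big(1+\frac{34H}{\sqrt n}\Big)R_k+\sigma.$$

If $\sqrt n\ge34HK$, then $R_k\le3\sigma K$ for all $k\le K$. Hence some $n$ polynomial in $CH/\epsilon$ ensures $\mathbb E\mathcal E\le\beta^2/9$. Theorem 3 then gives $\mathbb E\mathcal L(\pi_K)\le\epsilon$.

The planner draws these samples only when it needs them, and stores them. Evaluating an iterate with index $k+1$ at one point takes $O(n^2T)$ queries and evaluations of iterates with index $k$. Evaluating $\bar w(x,\cdot)$ therefore takes the stated number of queries.

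Part (b): We use the Mecke formula [12, Theorem 4.4]. For a Poisson process $\Xi$ with finite intensity measure $\lambda$ and for $f\ge0$, summing over tuples of distinct points,

$$\mathbb E\sum_{\xi_1,\dots,\xi_n\in\Xi}f(\xi_1,\dots,\xi_n,\Xi)=\int\mathbb Ef\big(\xi_1,\dots,\xi_n,\Xi\cup\{\xi_1,\dots,\xi_n\}\big)\,\mathrm d\lambda^n.$$

*The MDP.* Let $L=\lfloor C\sqrt H/40\rfloor$, so that $122\le L\le H/40$. Put

$$\lambda_0=2/L,\qquad\lambda_1=\dots=\lambda_{L-1}=1/L,\qquad\lambda_L=1.$$

A state $(i,n_0,n_1,j)$ has a level $i\in\{0,\dots,L\}$ and an index $j\in\{1,\dots,Z\}$. It holds $n_a$ *tokens* pointing to action $a\in\{0,1\}$.

The process starts at level $0$ with a Poisson$(\lambda_0)$ number of tokens. Taking action $a$ at level $i<L$ carries the $n_a$ tokens that point to $a$ to level $i+1$. There, a further Poisson$(\lambda_{i+1})$ number of tokens are born. On arrival at any level, including level $0$, each token chooses where to point by a fair coin, and $j$ is drawn uniformly.

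States at level $L$ are absorbing and pay $1$ per step if they hold a token. All other rewards are zero.

*Coverage.* Let $N_i$ be the number of tokens at level $i$. Under $\mu$ it is Poisson with mean $m_i=\sum_{b\le i}\lambda_b2^{b-i}$. Thus $m_i=2/L$ for $i<L$, and $m_L=1+1/L$. Given $N_i$, the law of the state at level $i$ does not depend on the policy.

Draw all births and coins in advance, and fix any policy. If $N_i=n\ge1$, single out an oldest token among those present. Each of the others has matched its coins since birth. For a token born at level $b$, this has probability $2^{b-i}$. As $\sum_b\lambda_b\le3$, the Mecke formula gives

$$\Pr(N_i=n)\le\frac{3\,m_i^{n-1}}{(n-1)!}.$$

The ratio to the law under $\mu$ is therefore at most $3e^{m_i}n/m_i$ for $n\ge1$, and at most $e^{m_i}$ for $n=0$. Its second moment under $\mu$ is at most $e^3(10+9/m_i)$.

The occupancy of each level is the same for all policies, and is at most $1/H$ below level $L$. Including the action multiplies the second moment by at most $2$. Hence

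$$\chi(\pi)^2\le2e^3\big(5L^2/H+19\big)\le800\big(1+L^2/H\big)\le C^2.$$

*The return.* Let $F$ be the event that the real trajectory carries a token into level $L$. The normalized return is $\gamma^L\big(1-e^{-1}(1-\Pr F)\big)$. Following a token whenever one is present achieves $\Pr F\ge1-e^{-1}>0.63$. Since $\gamma^L\ge39/40$, a planner with $\Pr F\le0.3$ has loss greater than $1/10$. We show that this holds for a budget of $Q=2^{C\sqrt H/1000}\le2^{L/20}$ queries per decision.

*What the planner sees.* Only the first $L$ decisions matter. Choose $Z$ so large that, with probability at least $0.99$, all indices drawn during them are distinct. At a cost of $0.01$ in probability, we may then treat every move between levels as revealing a new state. The revealed states form a tree rooted at the initial state, with at most $N=LQ+1$ nodes at level $L$.

The answers "start" and the self-loops at level $L$ occur with probabilities that do not depend on the tokens. By Poisson thinning, a backward move from level $i+1$ has the following law:

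- The action $a$ is uniform.
- Each token is independently also present at the predecessor, pointing to $a$, with probability $m_i/(2m_{i+1})$.
- An independent Poisson$(m_i/2)$ number of new tokens point to the other action.

So each token spreads through the tree using its own private coins. Tokens affect what the planner sees only through the rewards at level $L$.

*One extra token.* Apply the Mecke formula to the tokens born on the real trajectory, marked with their private coins. It gives $\Pr F\le0.01+\sum_{b<L}\lambda_bp_b$. Here $p_b$ is the probability that an extra token, born at the real state of level $b$, reaches the real state of level $L$.

Until the extra token first reaches some node at level $L$, the planner grows the same tree as it would without that token. We may therefore bound $p_b$ by the probability that the token reaches level $L$ in the latter tree, which is independent of its coins.

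Fix a path in this tree from the birth node to a descendant at level $L$. For each $i\in\{b,\dots,L-1\}$, consider the first step of the path from level $i$ to level $i+1$. The node it leaves is either the birth node or was created by a forward move, since otherwise the path would already have visited level $i+1$. The token's coin at this node is therefore fresh, and it matches the action with probability $1/2$. A union bound gives $p_b\le\min\{1,N2^{b-L}\}$. Consequently,

$$\Pr F\le0.01+\frac2L(\log_2N+2)\le0.11+\frac{2(\log_2L+3)}L<0.3.\qquad\square$$

We now turn this into a bound on iterations. A *local scheme* builds a sequence of functions, starting from $r$ and $\mu$, and outputs one of them as a policy. It may freely form a function whose values at a state are determined, by a fixed rule, by the values of earlier functions at that state. A *call* applies $P$, $S$, or the policy evaluation map $\pi\mapsto Q^\pi$ to a function already built. AVI, API, their momentum variants, policy mirror descent and AFI all have this form.

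Call the scheme *$b$-robust* if the following holds in every MDP with $\sup_\pi\chi(\pi)\le C$. As long as calls are answered to within $H^{-b}$ in $L_2(\nu)$, the inputs to $P$ and $S$ have $L_2(\nu)$ norm at most $H^b$, and the output has $\mathcal L\le1/20$.

**Corollary 6.** *Let $\nu=d^\mu_\rho$, $70\le C\le\sqrt H$ and $b\ge1$. Every $b$-robust local scheme makes $\Omega\big(C\sqrt H/(b\log H)\big)$ calls. For some absolute constant $b$, AFI is $b$-robust with $O(C\sqrt H)$ calls.*

*Proof.* Suppose the scheme makes $K\le H$ calls, since otherwise there is nothing to prove. Simulate it in the MDP of Theorem 5(b), as in part (a), using truncated rollouts for policy evaluation. By Markov's inequality, $H^{O(b)}$ samples per point make each call accurate with probability at least $1-1/(100H)$, given that the earlier calls were accurate. The resulting planner has loss at most $1/20+1/100$ and makes $H^{O(bK)}$ queries per decision. Theorem 5(b) gives the first claim.

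The second claim follows from Theorem 3 with $\beta=1/200$. The inputs are polynomially bounded by (2) and (8). $\square$

## 5 Discussion

### 5.1 $\sqrt H$ instead of $H$ iterations

Coverage of an optimal policy does not speed up the classical algorithms. Let $H\ge16$ and $L=\lfloor H/8\rfloor$. Consider a corridor of states $0,\dots,L-1$ with zero reward, started at $0$. The action *go* moves right, and state $L$ is absorbing with reward $1$. The action *stop* leads to an absorbing state with reward $3/4$, except at $L-1$, where it leads to one with reward $0$.

Let $\mu$ stop with probability $1/2$ at $L-1$ and with probability $1/L$ earlier. The optimal policy that always goes, and follows $\mu$ at absorbing states, has $w^{\pi^*}\le2e$. Hence $\chi(\pi^*)<3$.

Exact policy iteration started from $\mu$ first chooses to stop at every $i<L-1$. Afterwards, a state can switch to *go* only after its successor has done so. Exact value iteration started from zero likewise propagates the final reward by one state per iteration. Both algorithms stop at state $0$, and have $\mathcal L\ge1/8$, for $L-1=\Omega(H)$ iterations. AFI does better after $O(\sqrt H)$ iterations.

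### 5.2 The role of expected concentrability

In [1] the second moment sharpens a change of measure. Here it is a distance in a Hilbert space: $w^{\pi^*}$ lies within $C$ of the initial point $w_0=1$. In the temporal-difference norm, $V^*$ lies within $\sqrt{2H}$ of zero, although its values may be as large as $H$. The operator $B$ coupling the two has norm at most one, and the iteration count is proportional to the product of the two distances. The bound on $V^*$ uses the assumption that $\nu$ is an occupancy measure.

Several ingredients are known:

- The bound on $\|V^*\|_D$ is a total variance argument [13]. A version valid under any policy appears in [6].
- AFI is the primal-dual method of Chambolle and Pock [14] for the linear program of the MDP, with an anchoring term. We analyze it in the proximal metric of He and Yuan [15].
- Objectives resembling $S$ appear in residual algorithms [16] and DualDICE [17]. Linear programming approaches to single-policy coverage appear in [18].
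- Dirichlet norms were used for policy evaluation in [19], and symmetrized Laplacians as preconditioners for directed systems in [20].

The new elements are the use of this geometry for control, the conversion of an approximate flow into a policy in Lemma 4, and the matching lower bound.

### 5.3 Decay and amplification of errors

Proposition 1 weights the squared error of iteration $k$ in proportion to $\gamma^{K-k}$. Theorem 3 weights it in proportion to $(1-\alpha)^{K-k}$. An error is thus forgotten after $O(C\sqrt H/\beta)$ iterations.

Suppose that $\chi(\pi^*)\le C$, $\|\varepsilon_k\|\le\varepsilon$ and $\|\zeta_k\|_D\le\zeta$ for all $k$. Tuning $\beta$ and taking $K\ge1/\alpha$ gives

$$\|V^*-V^{\pi_K}\|_{1,\rho}=O\big(CH\varepsilon+H^{3/2}\zeta\big).$$

Backup errors are amplified by a single factor of the horizon, as for the minimax methods of [5]. For AVI the factor is $H^2$ in the worst case [4]. The price is the second regression, whose error $\zeta$ is measured on the scale of density ratios.

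### 5.4 Cost of an iteration

Consider a finite MDP with $m$ nonzero transition probabilities, with $\nu$ given and $\chi(\pi^*)\le C$. Then (4) is a symmetric diagonally dominant system with $O(m)$ nonzero entries. Spielman and Teng [21] solve such a system to relative error $\theta$ in its energy norm, here $\|\cdot\|_D$, in $m\log^{O(1)}(m)\log(1/\theta)$ expected operations.

Take $\pi=\pi^*$ and $U=0$ in (8). With exact backups, $e_k\le\theta\tilde D_k$, so $\theta\le1/K$ implies $D_k\le3(2C+\sigma K)$. A value of $\theta$ polynomial in $\epsilon/(CH)$ therefore suffices in Theorem 3. AFI reaches $\mathcal L\le\epsilon$ in $\tilde O(mC\sqrt H/\epsilon)$ arithmetic operations, compared with $\tilde O(mH)$ for value iteration.

### 5.5 Planning without function approximation

Sparse sampling [22] is exponential in $H$, which cannot be avoided in general. Chen and Goldberg [23] obtain shallow nested simulation for optimal stopping. Jia et al. [24] prove an exponential lower bound for offline policy evaluation from behavior data with polynomial concentrability. Theorem 5 determines the exponent for general control as a function of expected concentrability, up to a logarithm, when backward queries are available.

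## 6 Conclusion

When the data are generated by a known behavior policy, expected concentrability limits the number of sequential regressions that control requires. At fixed accuracy and for $70\le C\le\sqrt H$, that number is $\tilde\Theta(C\sqrt H)$ among robust local schemes.

Three questions remain open. First, our dependence on accuracy is $1/\epsilon$, so the gain over value iteration is confined, up to logarithms, to $C\ll\epsilon\sqrt H$. We do not know the optimal dependence on $\epsilon$. Second, as in [1], the regression errors are inputs to the analysis. Bounding $\varepsilon_k$ and $\zeta_k$ for particular function classes is a separate statistical problem. Third, the planner of Theorem 5(a) uses backward queries, and we do not know whether forward queries alone suffice.
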